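# Simultaneous Markov Blanket Discovery: A Correction and Its Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—The simultaneous Markov blanket (STMB) algorithm of Gao and Ji searches for the Markov blanket (MB) of a node in a Bayesian network without a symmetry check. Their main theorem states that STMB is sound and complete under faithfulness. We show that this theorem is false as published. With exact independence tests, STMB loses a spouse in a five-node network and returns a node outside the MB in a six-node network. Inserting one assignment before the last loop corrects both failures. We prove the full soundness and completeness claim for the corrected algorithm in two short paragraphs, using two elementary rules of d-separation. The correction adds fewer tests than there are variables and still needs no symmetry check.**

***Index Terms*—Bayesian network (BN), d-separation, faithfulness, Markov blanket (MB).**

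## I. Introduction

The Markov blanket (MB) of a target variable is a smallest set of variables that makes the target independent of all the others. In a faithful Bayesian network (BN), it is formed by the target's parents, children, and spouses [2]. Topology-based discovery methods first compute a candidate parents-and-children (PC) set and then search for spouses. Many of them clean the candidate set with a symmetry check, which repeats the PC search from every candidate. Gao and Ji [1] designed STMB to avoid this expense. Their main theorem [1, Th. 4] asserts that, under faithfulness, STMB returns exactly the MB.

Our aim is a simpler proof of this guarantee. **The theorem cannot be proved as stated, because both soundness and completeness fail for the published algorithm.** We give a counterexample to each. We then insert one line into STMB and prove the original conclusion under the original hypotheses, for every network, target, and processing order. The proof uses no result of [1]. It also determines exactly which MB nodes the published algorithm loses.

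## II. Related Work

Nontopology-based methods build a superset of the MB and then shrink it, deleting each node that is independent of the target given the other candidates. This scheme is due to Margaritis and Thrun [3] and also underlies IAMB [4]. Borboudakis and Tsamardinos [5] analyze a forward-backward method by showing that it collects the neighbors, then the spouses, and finally discards everything else. The shrinking step and this pattern of proof are borrowed from those works.

Topology-based methods must cope with nonadjacent descendants that survive the PC search [6], [7]. PCMB [7] and IPCMB [8] remove them by the symmetry check, whereas STMB removes them with the help of candidate spouses. Our first counterexample adds one node to the known four-node example of a surviving descendant [6], [7]. STMB is reviewed in the survey [9]. We know of no earlier report that its correctness theorem fails.

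The closest algorithm to our corrected one is MBC-CSP, proposed by Javidian, Valtorta, and Jamshidi [10] for chain graphs. It performs a PC search, applies the same spouse test as STMB, and shrinks the union of the candidates. It has neither of the two intermediate pruning steps of STMB. Our contributions are the counterexamples and a short proof that both pruning steps can stay unchanged, provided that the last loop receives the right set.

Section III gives the definitions and the two rules. Section IV contains the counterexamples, the correction, and its proof. Section V compares this proof with earlier ones, and Section VI concludes.

## III. Background

Let $G$ be a directed acyclic graph (DAG) on a finite set $\mathbf V$ of variables, and fix a target $T\in\mathbf V$. The *neighbors* of $T$ are its parents and children. A *spouse* of $T$ is another node that has a common child with $T$ and is not a neighbor. We write $\mathbf{MB}_T$ for the set of neighbors and spouses.

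*Definition 1 (d-Separation [2]):* An interior node of a path is a *collider* if both of its edges on the path point into it. The path is *active* given $\mathbf Z$ if no interior noncollider is in $\mathbf Z$, and every collider is in $\mathbf Z$ or has a descendant in $\mathbf Z$. Otherwise it is *blocked*. Two sets are *d-separated* by $\mathbf Z$ if all paths between them are blocked.

*Definition 2 (Faithfulness):* A distribution is *faithful* to $G$ if, for all disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$, the independence $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ holds exactly when $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$.

Such a distribution satisfies the *Markov condition*: given its parents, each node is independent of its other nondescendants [2]. As in [1], we assume throughout that the distribution is faithful and that every independence test is answered correctly. The next result is needed only to realize the counterexamples.

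*Theorem 1 (Existence of Faithful Distributions [11, Th. 5]):* For every DAG there is a discrete distribution faithful to it.

The following two rules are standard. We include their proof to keep the argument self-contained.

*Proposition 1 (Two Rules):* Let $X\neq T$ and $\mathbf Z\subseteq\mathbf V\setminus\{X,T\}$.

1) If $X$ is a neighbor of $T$, or $\mathbf Z$ contains a common child of $X$ and $T$, then $X\not\perp\!\!\!\perp T\mid\mathbf Z$.
2) If $\mathbf{MB}_T\subseteq\mathbf Z$, then $X\perp\!\!\!\perp T\mid\mathbf Z$.

*Proof:* For Rule 1, the edge between $T$ and $X$, or the path $T\to Y\leftarrow X$ through the common child $Y\in\mathbf Z$, is active.

For Rule 2, take any path from $T$ to $X$. Its second node $U$ is a neighbor, so $U\in\mathbf Z$ and $U\neq X$. If $U$ is a noncollider, it blocks the path. Otherwise the path begins $T\to U\leftarrow W$, where $W\in\mathbf{MB}_T\subseteq\mathbf Z$. Then $W\neq X$, and $W$ is a noncollider that blocks the path. ■

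Call $\mathbf Z\subseteq\mathbf V\setminus\{T\}$ a *blanket* if, given $\mathbf Z$, the target is independent of the set of all remaining variables. The path argument above shows that every such set containing $\mathbf{MB}_T$ is a blanket. By Rule 1, every blanket contains the neighbors, and hence also the spouses. Thus $\mathbf{MB}_T$ is the unique minimal blanket.

## IV. MB Discovery Algorithm

### A. Published Algorithm

Algorithm 1 restates [1, Algorithm 2] with its original line numbers. Our $\mathbf{PC}$, $\mathbf{SP}\{Y\}$, and $\mathbf R$ are called $\mathbf{PC}_T$, $\mathbf{spouse}_T\{Y\}$, and $\mathbf{remove}$ there. The symbol $\mathbf{SP}$ denotes the current union of the lists $\mathbf{SP}\{Y\}$.

The routine RecogPC starts from $\mathbf{PC}=\mathbf V\setminus\{T\}$ and works in rounds $i=0,1,2,\ldots$. In round $i$, it deletes $X$ if $X\perp\!\!\!\perp T\mid\mathbf Z$ for some $\mathbf Z\subseteq\mathbf{PC}\setminus\{X\}$ of size $i$, and records $\mathbf{Sep}\{X\}=\mathbf Z$.

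**Algorithm 1** STMB as Published

```
2-3:    (PC, Sep) ← RecogPC(T)
4-5:    SP{Y} ← ∅ for all Y;  R ← ∅
6:      for each Y ∈ PC
7:        for each X ∈ V \ (PC ∪ {T})
8:          if not (X ⫫ T | Sep{X} ∪ {Y})
9:            if Y ⫫ T | Z for some Z ⊆ (PC ∪ {X}) \ {Y}
10-11:          add Y to R and leave the loop over X
12-13:        else add X to SP{Y}
18:     PC ← PC \ R
19-20:  for each Y and each X ∈ SP{Y}
21-23:    if X ⫫ T | (PC ∪ SP{Y}) \ {X}, delete X from SP{Y}
27-28:  for each X ∈ PC
29-30:    if X ⫫ T | (PC ∪ SP) \ {X}, delete X from PC
33:     return PC ∪ SP
```

### B. Counterexamples

The next two propositions hold for every $k\geq1$, every faithful distribution, and every order of the loops. Such distributions exist by Theorem 1. For $k=1$, the networks have five and six nodes.

*Proposition 2 (STMB Is Not Complete):* Let $G$ have the edges

$$T\to C\leftarrow S,\qquad T\to D,\qquad C\to W_j\leftarrow S,\qquad W_j\to D\qquad(1\le j\le k).$$

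Every $W_j$ is a spouse of $T$, but Algorithm 1 returns none of them.

*Proof:* The node $W_j$ is not adjacent to $T$ and shares the child $D$ with it, so it is a spouse.

The Markov condition gives $S\perp\!\!\!\perp T$. Hence RecogPC deletes $S$ in round 0, sets $\mathbf{Sep}\{S\}=\emptyset$, and never conditions on $S$. Given any conditioning set $\mathbf Z$ without $S$, the path $T\to C\to W_j$ is active if $C\notin\mathbf Z$, and the path $T\to C\leftarrow S\to W_j$ is active if $C\in\mathbf Z$. Together with Rule 1, this shows that line 3 returns $\mathbf{PC}=\{C,D,W_1,\ldots,W_k\}$.

Consider the iteration $Y=W_j$, in which the only choice of $X$ is $S$. The condition of line 8 holds, because conditioning on the child $W_j$ of $C$ activates $T\to C\leftarrow S$. The condition of line 9 holds with $\mathbf Z=\{C,S\}$, because these are the parents of $W_j$ and $T$ is a nondescendant of $W_j$. Thus $W_j$ enters $\mathbf R$ and leaves $\mathbf{PC}$ at line 18. The spouse lists can contain only $S$, so $W_j$ is not returned. ■

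*Proposition 3 (STMB Is Not Sound):* Let $G$ have the edges

$$T\to C_1\leftarrow S_1,\qquad T\to C_2\leftarrow S_2,\qquad S_1\to A_j\leftarrow S_2\qquad(1\le j\le k).$$

Then $\mathbf{MB}_T=\{C_1,C_2,S_1,S_2\}$, but Algorithm 1 returns every $A_j$.

*Proof:* The target has no parents, and its only descendants are $C_1$ and $C_2$. All other candidates are therefore deleted in round 0, with empty separating sets. By Rule 1, $\mathbf{PC}=\{C_1,C_2\}$ and the condition of line 9 never holds.

Consider the iteration $Y=C_1$. The path $T\to C_1\leftarrow S_1\to A_j$ is active given $\{C_1\}$, so $A_j$ enters $\mathbf{SP}\{C_1\}$. Every path from $S_2$ to $T$ first enters one of the childless nodes $C_2,A_1,\ldots,A_k$. That node is a collider and blocks the path given $\{C_1\}$. Hence $S_2$ does not enter $\mathbf{SP}\{C_1\}$.

When line 22 tests $A_j\in\mathbf{SP}\{C_1\}$, the conditioning set thus contains $C_2$ but not $S_2$. The path $T\to C_2\leftarrow S_2\to A_j$ is active, so $A_j$ stays. The last loop deletes only from $\mathbf{PC}$, and $A_j$ is returned. ■

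These examples locate two errors in the proof of [1, Th. 4]. That proof asserts that every spouse is in $\mathbf{PC}\cup\mathbf{SP}$ at line 18, which Proposition 2 refutes. It also asserts that no false spouse remains after line 26, which Proposition 3 refutes. One might read line 21 as conditioning on all of $\mathbf{SP}$, as the summary in [9] suggests. The theorem is still false under that reading, because the loss in Proposition 2 occurs earlier.

### C. Corrected Simultaneous Markov Blanket Discovery

The correction is to insert the assignment

$$(\mathbf{PC},\mathbf{SP})\leftarrow(\mathbf{PC}\cup\mathbf{SP}\cup\mathbf R,\ \emptyset)$$

just before line 27. Writing $\mathbf M$ for the enlarged set gives Algorithm 2.

**Algorithm 2** Corrected STMB

```
a:  run Algorithm 1 up to, but not including, line 27
b:  M ← PC ∪ SP ∪ R
c:  for each X ∈ M (one pass, in any order)
d:    if X ⫫ T | M \ {X}, delete X from M
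e:  return M
```

*Theorem 2 (Soundness and Completeness of Corrected STMB):* For every faithful BN, every target $T$, and every order of the loops, Algorithm 2 returns $\mathbf{MB}_T$.

*Proof:* First, we show that $\mathbf{MB}_T\subseteq\mathbf M$ at line b. By Rule 1, no test finds a neighbor independent of $T$, so every neighbor stays in $\mathbf{PC}$. Let $X$ be a spouse, with common child $Y$. If $X$ survives line 3, it lies in $\mathbf{PC}\cup\mathbf R$ at line b. Otherwise, the inner loop for $Y$ reaches $X$, since the condition of line 9 never holds for the neighbor $Y$. The conditioning sets of lines 8 and 22 both contain $Y$. By Rule 1, $X$ therefore enters $\mathbf{SP}\{Y\}$ and stays there.

Second, suppose that $\mathbf{MB}_T\subseteq\mathbf M$ when line d tests $X$. If $X\in\mathbf{MB}_T$, then $X$ is a neighbor or has a common child with $T$ in $\mathbf M\setminus\{X\}$, so it is kept by Rule 1. If $X\notin\mathbf{MB}_T$, then $\mathbf{MB}_T\subseteq\mathbf M\setminus\{X\}$, so it is deleted by Rule 2. The inclusion thus persists, and the pass deletes exactly the nodes outside $\mathbf{MB}_T$. ■

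The same argument shows what remains true of the published algorithm.

*Corollary 1 (Guarantees for Published STMB):* Let $\mathbf O$ be the output of Algorithm 1.

1) The lost nodes are exactly $\mathbf{MB}_T\setminus\mathbf O=\mathbf{MB}_T\cap\mathbf R$. Each of them is both a spouse and a descendant of $T$.
2) If $\mathbf{SP}\{Y\}$ is replaced by $\mathbf{SP}$ in line 21, the output equals $\mathbf{MB}_T$ if and only if $\mathbf R$ contains no spouse.

*Proof:* The set $\mathbf R$ is disjoint from $\mathbf{PC}$ after line 18. It is also disjoint from $\mathbf{SP}$, whose members were deleted at line 3. Hence no node of $\mathbf R$ is returned. The first paragraph of the preceding proof gives $\mathbf{MB}_T\setminus\mathbf R\subseteq\mathbf{PC}\cup\mathbf{SP}$ before line 27. By Rule 1, the last loop deletes no neighbor, and consequently no spouse. This proves the equality in part 1.

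Neighbors never enter $\mathbf R$. A spouse that is not a descendant is independent of $T$ given the parents of $T$, which stay in $\mathbf{PC}$. RecogPC therefore deletes it, and it cannot enter $\mathbf R$ either. This completes part 1.

These arguments also apply with the modified line 21, so a spouse in $\mathbf R$ is still lost. If $\mathbf R$ contains no spouse, then $\mathbf{MB}_T\subseteq\mathbf{PC}\cup\mathbf{SP}$ from line 18 onward. Every entry $X\notin\mathbf{MB}_T$ of $\mathbf{PC}$ or of a spouse list is then tested given $(\mathbf{PC}\cup\mathbf{SP})\setminus\{X\}$, and is deleted by Rule 2. ■

### D. Computational Complexity

The two algorithms perform identical tests before line 27. With the sets taken at that point, the published last loop performs $|\mathbf{PC}|$ tests and the corrected one performs $|\mathbf{PC}|+|\mathbf{SP}|+|\mathbf R|\le|\mathbf V|-1$. The conditioning sets of this loop are drawn from $\mathbf{PC}\cup\mathbf{SP}\cup\mathbf R$ instead of $\mathbf{PC}\cup\mathbf{SP}$. RecogPC is still called only for $T$, so the saving that motivated STMB is preserved.

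### E. Weaker Assumptions

Rule 2 needs only that d-separation implies independence, which holds in every BN [2]. Theorem 2 therefore holds in any BN that satisfies Rule 1 at the target. In particular, the adjacency-faithfulness and orientation-faithfulness conditions of [12] suffice.

The proof of Theorem 2 also uses little about RecogPC. It applies to any routine that keeps all neighbors and assigns each discarded node $X$ some set $\mathbf{Sep}\{X\}\subseteq\mathbf V\setminus\{X,T\}$. That set need not even separate $X$ from $T$.

## V. Discussion

The argument in [1] follows the false positives. It shows that they can occur, that they are descendants, and that they coexist with spouses [1, Props. 2 and 3, Th. 3]. It then tracks the different kinds through three pruning steps. Our proof of Theorem 2 follows only the true members of the MB, each of which is protected by an active path with at most two edges. Once they are all present, Rule 2 removes every other node, whatever its origin. The classification of false positives, the coexistence theorem, and the analysis of the PC search all become unnecessary.

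The second paragraph of our proof is the classical shrinking argument [3]–[5], [10]. All reasoning specific to STMB is in the first paragraph. Algorithm 2 returns the MB as a single set, which is what [1, Th. 4] concerns. It does not label the members as neighbors or spouses.

## VI. Conclusion

As published, STMB is neither sound nor complete under faithfulness, and the number of errors of either kind is unbounded. After one inserted assignment, it satisfies the claimed theorem in full, with a proof that rests on two elementary rules. All results here concern exact independence tests. The effect of the correction on finite-sample accuracy remains to be measured.

## References

[1] T. Gao and Q. Ji, "Efficient Markov blanket discovery and its application," *IEEE Trans. Cybern.*, vol. 47, no. 5, pp. 1169–1179, May 2017.

[2] J. Pearl, *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. San Mateo, CA, USA: Morgan Kaufmann, 1988.

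[3] D. Margaritis and S. Thrun, "Bayesian network induction via local neighborhoods," in *Proc. Adv. Neural Inf. Process. Syst.*, 1999, pp. 505–511.

[4] I. Tsamardinos, C. F. Aliferis, and A. Statnikov, "Algorithms for large scale Markov blanket discovery," in *Proc. 16th Int. FLAIRS Conf.*, 2003, pp. 376–380.

[5] G. Borboudakis and I. Tsamardinos, "Forward-backward selection with early dropping," *J. Mach. Learn. Res.*, vol. 20, 2019, arXiv:1705.10770.

[6] I. Tsamardinos, L. E. Brown, and C. F. Aliferis, "The max-min hill-climbing Bayesian network structure learning algorithm," *Mach. Learn.*, vol. 65, no. 1, pp. 31–78, 2006.

[7] J. M. Peña, R. Nilsson, J. Björkegren, and J. Tegnér, "Towards scalable and data efficient learning of Markov boundaries," *Int. J. Approx. Reason.*, vol. 45, no. 2, pp. 211–232, 2007.

[8] S. Fu and M. C. Desmarais, "Fast Markov blanket discovery algorithm via local learning within single pass," in *Proc. 21st Can. Conf. Artif. Intell.*, 2008, pp. 96–107.

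[9] K. Yu, X. Guo, L. Liu, J. Li, H. Wang, Z. Ling, and X. Wu, "Causality-based feature selection: Methods and evaluations," 2019, arXiv:1911.07147.

[10] M. A. Javidian, M. Valtorta, and P. Jamshidi, "Learning LWF chain graphs: A Markov blanket discovery approach," in *Proc. 36th Conf. Uncertainty Artif. Intell.*, 2020, arXiv:2006.00970.

[11] C. Meek, "Strong completeness and faithfulness in Bayesian networks," in *Proc. 11th Conf. Uncertainty Artif. Intell.*, 1995, arXiv:1302.4973.

[12] J. Ramsey, P. Spirtes, and J. Zhang, "Adjacency-faithfulness and conservative causal inference," in *Proc. 22nd Conf. Uncertainty Artif. Intell.*, 2006, pp. 401–408.
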